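# A Short Proof of the Near Universal Consistency of the Maximum Pseudolikelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum pseudolikelihood (MPL) estimation fits a model through its marginal and conditional distributions. Nguyen (2017) proved that, for discrete data, the MPL estimator over any class containing the true distribution is consistent, provided that a pseudo-entropy is finite. We give a short proof of this theorem from the inequality $1+\log t\le t$ and the strong law of large numbers. It needs no subsequences, vague limits, Fatou's lemma or log-sum inequality. The same proof works under a weaker entropy condition and covers approximate maximizers.

## 1 Introduction

Let $X_1,X_2,\dots$ be independent and identically distributed (IID) copies of a random vector $X$ with values in a possibly infinite set $\mathbb{X}\subset\mathbb{Z}^q$. Its probability mass function (PMF) $f_0$ belongs to a class $\mathcal{F}$, and we wish to estimate it from $\mathbf{X}_n=\{X_i\}_{i=1}^n$. Consistency theorems in the tradition of Wald (1949) place regularity conditions on $\mathcal{F}$. For discrete data, a condition on $f_0$ alone is enough.

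Write $[q]=\{1,\dots,q\}$, and let $x^A$ collect the coordinates of $x$ that are indexed by $A\subset[q]$. For each $j\in[J]$, fix a weight $w_j>0$ and disjoint sets $A_j,B_j\subset[q]$ with $A_j\neq\emptyset$. Let $f^j(a|b)$ be the probability, under $f$, that $X^{A_j}=a$ given $X^{B_j}=b$, and abbreviate $f^j(x^{A_j}|x^{B_j})$ to $f^j(x)$. When $B_j=\emptyset$, the argument $b$ has a single, empty value and $f^j$ is a marginal PMF. The log-pseudolikelihood is

$$
L_f(\mathbf{X}_n)=\sum_{i=1}^n\sum_{j=1}^J w_j\log f^j(X_i), \tag{1}
$$

and a maximum pseudolikelihood (MPL) estimator $\tilde f_n$ is any maximizer of (1) over $\mathcal{F}$.

This is the setting of Nguyen (2017). In the notation of that paper, the $w_j$ are the non-zero constants $c_S$ and $d_T$, and $(A_j,B_j)$ is $(S,\emptyset)$ or $(\overleftarrow{T},\overrightarrow{T})$, respectively. Its compatibility assumption says that each $\tilde f_n^j$ is derived from $\tilde f_n$, as it is here. Objectives of form (1) come from Besag (1974), Lindsay (1988), and Arnold & Strauss (1991). The single pair $([q],\emptyset)$ gives the maximum likelihood (ML) estimator.

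Consistency of the ML estimator on countably many cells goes back to Rao (1958); see also Hannan (1960). Bahadur (1958) showed that it can fail without some assumption. The classical argument traps the maximized likelihood between the likelihoods of $f_0$ and of the empirical PMF; see Greenshtein & Ritov (2026, Thm. 1) for a recent use. One must then control the entropy of the empirical PMF, convert a relative entropy into a distance, and pass from the empirical PMF back to $f_0$. Seo & Lindsay (2013) obtained consistency under finite entropy by a subsequence argument.

For pseudolikelihoods, Mozeika et al. (2014) proved weak consistency from a uniform law of large numbers, under compactness, continuity and domination assumptions. Nguyen (2017, Thm. 1) treated (1) over an arbitrary class by extending the method of Seo & Lindsay (2013), and we know of no other proof at that generality. That proof takes vague limits of the estimator along subsequences, applies Fatou's lemma, and identifies each limit through the equality case of the log-sum inequality. It then returns to the full sequence by a compactness theorem for sub-probability measures.

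We replace these steps by one finite-sample inequality, display (4) below. It bounds the log-pseudolikelihood ratio by square roots of likelihood ratios on a finite set, and elsewhere uses only that probabilities are at most one. Both devices are familiar. The square-root bound is standard in work on Hellinger consistency (van de Geer, 1993), and the split into a finite set and a tail is routine on countable spaces. Our contribution is to observe that together they prove the whole theorem. Section 2 contains the proof, and Section 3 gives two examples.

## 2 Main Result

Let $\pi_j(b)$ be the probability, under $f_0$, that $X^{B_j}=b$. Following Nguyen (2017), we call $\tilde f_n$ *consistent* if, with probability 1,

$$
\tilde f_n^j(a|b)\to f_0^j(a|b)
$$

for all $j$, $a$ and $b$ at which the right-hand side is defined, that is, whenever $\pi_j(b)>0$. Cells with $f_0^j(a|b)=0$ are included.

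*Remark* 1. If a PMF $f$ gives $b$ probability zero, then $f^j(\cdot|b)$ may be taken to be any non-negative function with sum at most one. The requirement $\pi_j(b)>0$ is implicit in Nguyen (2017), and it holds automatically when $\mathbb{X}$ is the support of $f_0$. No convention can remove it. If $\pi_j(b)=0$, then $f^j(\cdot|b)$ almost surely never appears in (1), so when $J=1$ and $\mathcal{F}$ contains all PMFs, a maximizer may choose it freely.

With $\log0=-\infty$ and $0\log 0=0$, the pseudo-entropy of Nguyen (2017) is

$$
H(f_0)=-\sum_{j,a,b}w_j\,f_0^j(a|b)\log f_0^j(a|b).
$$

Multiplying each of its non-negative terms by $\pi_j(b)\le1$ gives

$$
\bar H(f_0):=-\sum_j w_j\,\mathbb{E}\log f_0^j(X)\le H(f_0). \tag{2}
$$

Let $p_n(x)$ be the proportion of $X_1,\dots,X_n$ that equal $x$. All sums over $x$ run over the support $\mathbb{X}_0=\{x:f_0(x)>0\}$. This set almost surely contains every observation, and on it $f_0^j(x)\ge f_0(x)>0$. The only result that we quote is the following.

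**Lemma 1** (Strong law of large numbers; Chung, 2001, Sec. 5.4)**.** *If $\phi:\mathbb{X}_0\to[0,\infty)$ is a fixed function with $\sum_x f_0(x)\phi(x)<\infty$, then $\sum_x p_n(x)\phi(x)\to\sum_x f_0(x)\phi(x)$ almost surely.*

**Theorem 1.** *Suppose that $X_1,X_2,\dots$ are IID with PMF $f_0\in\mathcal{F}$, and that $H(f_0)<\infty$, or merely $\bar H(f_0)<\infty$. Then every sequence of MPL estimators $\tilde f_n$ is consistent.*

*Proof.* Rescale the weights so that $\sum_j w_j=1$, which changes neither the maximizers nor the hypothesis. Put

$$
r_{nj}(x)=\sqrt{\frac{\tilde f_n^j(x)}{f_0^j(x)}},\qquad
\rho_n=\sum_x f_0(x)\sum_j w_j\,r_{nj}(x),\qquad
g(x)=1-\frac12\sum_j w_j\log f_0^j(x).
$$

The event $(X^{A_j},X^{B_j})=(a,b)$ has probability $\pi_j(b)f_0^j(a|b)$, so $\rho_n=\sum_{j,a,b}w_j\pi_j(b)\sqrt{\tilde f_n^j(a|b)f_0^j(a|b)}$. Expanding the square therefore gives

$$
\sum_{j,a,b}w_j\,\pi_j(b)\left(\sqrt{\tilde f_n^j(a|b)}-\sqrt{f_0^j(a|b)}\right)^2\le 2-2\rho_n. \tag{3}
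$$

It suffices to show that $\liminf_n\rho_n\ge1$ almost surely, since every term on the left then tends to zero.

Consider the function $1+\sum_j w_j\log r_{nj}$. Its sample average is $1+[L_{\tilde f_n}(\mathbf{X}_n)-L_{f_0}(\mathbf{X}_n)]/(2n)$, which is at least 1 because $f_0\in\mathcal{F}$. The function is at most $\sum_j w_j r_{nj}$, because $1+\log t\le t$. It is also at most $g$, because $\tilde f_n^j\le1$. Using the first bound on a finite non-empty set $K\subset\mathbb{X}_0$ and the second bound off $K$, we obtain

$$
\begin{aligned}
1&\le\sum_{x\in K}p_n(x)\sum_j w_j\,r_{nj}(x)+\sum_{x\notin K}p_n(x)g(x)\\
&\le\rho_n\max_{x\in K}\frac{p_n(x)}{f_0(x)}+\sum_{x\notin K}p_n(x)g(x).
\end{aligned}\tag{4}
$$

By (2), $\sum_x f_0(x)g(x)=1+\bar H(f_0)/2$ is finite. By Lemma 1, the maximum in (4) tends to 1 and the last sum tends to $\sum_{x\notin K}f_0(x)g(x)$, almost surely. Hence, almost surely,

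$$
\liminf_{n\to\infty}\rho_n\ge1-\sum_{x\notin K}f_0(x)g(x).
$$

As $K$ runs through a sequence of finite sets that increases to $\mathbb{X}_0$, the right-hand side tends to 1. $\square$

*Remark* 2. The estimator enters the last line of (4) only through the number $\rho_n$. We therefore never need a limit point of $\tilde f_n$, and the exceptional null set does not depend on $\mathcal{F}$ or on the choice of maximizers. Confining the square-root bound to $K$ is what makes finite entropy sufficient. In the ML case, dominating $r_{n1}$ by $f_0^{-1/2}$ on all of $\mathbb{X}_0$ would call for the stronger condition $\sum_x\sqrt{f_0(x)}<\infty$.

*Remark* 3. The proof applies to any sequence with $L_{\tilde f_n}(\mathbf{X}_n)\ge L_{f_0}(\mathbf{X}_n)-o(n)$ almost surely, since this only changes the left-hand side of (4) to $1-o(1)$. In particular, it covers estimators that come within 1 of the supremum of (1). These exist even when the supremum is not attained. The proof also makes no use of the compatibility of the $\tilde f_n^j$ with a single joint PMF.

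*Remark* 4. Since $f_0^j(x)\ge f_0(x)$, we have $\bar H(f_0)\le-\big(\sum_j w_j\big)\,\mathbb{E}\log f_0(X)$. Thus, if the ordinary Shannon entropy of $f_0$ is finite, then Theorem 1 applies to every objective of form (1).

## 3 Example Applications

**Example 1.** *(Finite support)* Suppose that $\mathbb{X}_0$ is finite, as it is for the categorical distribution and the two Boltzmann machines of Nguyen (2017, Sec. 3). Taking $K=\mathbb{X}_0$ removes the last sum from (4) and leaves $\rho_n\ge1/M_n$, where $M_n=\max_x p_n(x)/f_0(x)$. The left-hand side of (3) is then at most $2(1-1/M_n)$, for every $n$ and every class containing $f_0$. Consistency in this case follows from the convergence of finitely many sample proportions.

**Example 2.** *(Auto-Poisson model)* This example shows that the condition on $\bar H$ is strictly weaker than the condition on $H$. On $\mathbb{X}=\{0,1,2,\dots\}^q$ with $q\ge2$, the auto-Poisson model of Besag (1974) is

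$$
f(x;\beta,\Gamma)\propto\frac{\exp\left(\beta^\top x+\frac12x^\top\Gamma x\right)}{x_1!\cdots x_q!},
$$

where $\beta\in\mathbb{R}^q$ and $\Gamma$ is a symmetric matrix with zero diagonal and non-positive entries. Take $A_j=\{j\}$, $B_j=[q]\setminus\{j\}$ and $w_j=1$ for $j\in[q]$. Each $f^j$ is then a Poisson PMF with mean $\exp(\beta_j+\sum_l\Gamma_{jl}x_l)$.

Suppose that the true matrix has $\Gamma_{jl}=0$ for some $j\ne l$. Then $f_0^j$ does not depend on $x_l$, so $H(f_0)$ counts the same positive entropy infinitely often, and $H(f_0)=\infty$.

On the other hand, $\log x_k!\le x_k^2$ gives $-\log f_0(x)\le C(1+\|x\|^2)$ for some constant $C$. Moreover, $f_0$ is bounded by a multiple of a product of Poisson PMFs, so it has finite second moments. By Remark 4, $\bar H(f_0)<\infty$, and Theorem 1 applies.

Finally,

$$
\log\frac{f^j(1|b)}{f^j(0|b)}=\beta_j+\sum_{l\ne j}\Gamma_{jl}b_l.
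$$

Taking $b$ to be the zero vector and then each unit vector shows that the MPL estimates of $\beta$ and $\Gamma$ converge almost surely to their true values. The same holds for the approximate maximizers of Remark 3.
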